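\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\rk}{\mathrm{r}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{The Price of Opportunity Fairness under Random Coloring:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Price of Fairness (PoF) of a matroid allocation problem whose agents are assigned at random to $C$ groups. Castera et al.\ determined its worst-case value under \emph{opportunity fairness} as a function of the share $\pi$ of the largest group. Their proof is a long sequence of transformations of the instance, and ends with a computer algebra verification. We give a short proof that can be checked by hand. It leaves the group shares untouched and compares a concave function with a single chord. The exact value is then found by completing a square, and the simpler bound $\max(C-1/\pi,1)$ by one subtraction. The same argument gives the worst case for each fixed vector of shares. In particular, the absence of welfare loss is guaranteed in large markets if and only if $\pi\le 1/(C-1)$.
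\end{abstract}

\section{Introduction}\label{sec:intro}

When jobs, housing or funding are scarce, a planner may have to serve several demographic groups evenly, even if fewer people are served in total. The \emph{Price of Fairness} \cite{BFT,CKKK} measures this loss: it is the size of the largest allocation divided by the size of the largest fair one. Matroid constraints, which cover bipartite matching and quota systems, are a standard setting for such questions \cite{CKLV}.

Castera, Garrido-Lucero, Loiseau, Mauras, Molina and Perchet \cite{source} introduced \textbf{opportunity fairness}, under which all groups obtain the same fraction of what they could obtain alone. The result highlighted in their abstract, Theorem~4.8, concerns an arbitrary large matroid whose agents are colored at random.\footnote{All numbered references to \cite{source} are to the NeurIPS 2025 version.} It gives the exact worst-case PoF in terms of the largest group share $\pi$, by solving an optimization problem over a vector of shares $p$, a concave function $R$ and a set of groups $\Lambda$.

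The only proof we know of is the original one \cite[Appendix~E.10]{source}. It modifies $p$, $R$ and $\Lambda$ in turn through five lemmas, solves first-order conditions, and checks the final inequality in Mathematica. Its hardest part is a case analysis that moves the largest group out of $\Lambda$, which is needed because modifying $p$ could change $\pi$. We reuse three of its ideas: averaging inside $\Lambda$, adding small groups to $\Lambda$, and passing to chords (see Appendix~\ref{app:related}). Our observation is that small groups can be added \emph{first}, for an arbitrary concave $R$. After that a single chord suffices, and $p$ never has to change.

\medskip\noindent\textbf{Contributions.} We reprove the theorem, including its tightness, in three steps, and draw one consequence.
\begin{enumerate}[leftmargin=*]
\item \emph{Affine reduction:} For each fixed $p$, the worst case is given by an affine function (Proposition~\ref{prop:affine}).
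\item \emph{Closed form:} The worst affine function is found by completing a square (Lemma~\ref{lem:square}).
\item \emph{Semi-random bound:} The exact value follows by monotonicity, and the relaxed bound from a one-line identity (Theorem~\ref{thm:main}).
\item \emph{Fixed shares:} The proof also gives the worst case for each $p$, and shows that the condition $\pi\le 1/(C-1)$ of \cite{source} is necessary for each $p$ (Corollary~\ref{cor:fixed}).
\end{enumerate}
The whole proof of the theorem is contained in Appendices~\ref{app:affine}--\ref{app:main}. It uses no result of \cite{source}, and no tool beyond Jensen's inequality.

\section{Model}\label{sec:model}

\subsection{Colored Matroids and Opportunity Fairness}

Fix $C\ge2$. Let $(E,\mathcal I)$ be a finite matroid with rank function $\rk$, whose agents are split into groups $E_1,\dots,E_C$. For $\Lambda\subseteq[C]$, write $\rk(\Lambda)$ for the rank of $\bigcup_{c\in\Lambda}E_c$. The set $M$ of \textbf{fractional allocations} is the convex hull of the vectors $(|S\cap E_c|)_{c\in[C]}$, $S\in\mathcal I$.

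\begin{definition}[\cite{source}]
A point $x\in M$ is \textbf{opportunity fair} if it is a multiple of $(\rk(1),\dots,\rk(C))$. The \textbf{price of opportunity fairness} $\PoF(M)$ is $\rk([C])$ divided by the largest value of $\sum_c x_c$ over such points.
\end{definition}

\subsection{Random Coloring}

Let $\Delta^C$ be the set of probability vectors on $[C]$, let $\Delta^C_\pi:=\{p\in\Delta^C:\max_c p_c=\pi\}$, and write $p(\Lambda):=\sum_{c\in\Lambda}p_c$. In the \textbf{semi-random model}, the matroid is arbitrary and each agent independently joins group $c$ with probability $p_c$.

Let $\cR$ be the set of nonzero, concave, non-decreasing, $1$-Lipschitz functions $R$ on $[0,1]$ with $R(0)=0$. By concavity,
\begin{equation}\label{eq:star}
R(\theta x)\ge\theta R(x)\qquad\text{for all }\theta,x\in[0,1],
\end{equation}
so $R$ is positive on $(0,1]$. For any $f:[0,1]\to\mathbb R_+$ that is positive on $(0,1]$, set
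\[
F(p,f,\Lambda):=\frac{f(1)}{\sum_{c\in[C]}f(p_c)}\cdot\frac{\sum_{c\in\Lambda}f(p_c)}{f(p(\Lambda))}.
\]
Throughout, $\Lambda$ ranges over the sets with $p(\Lambda)>0$. Multiplying $f$ by a positive constant does not change $F$.

If $R(x)$ is the normalized expected rank of a random fraction $x$ of the agents, then $\max_\Lambda F(p,R,\Lambda)$ is the large-market PoF \cite[Proposition~4.7]{source}. The main theorem is a statement about $F$ alone. We return to matroids in Corollary~\ref{cor:fixed}.

\section{Affine Structure and PoF Characterization}\label{sec:affine}

This section shows that the optimization over $\cR$ is an optimization over straight lines, and solves it.

\begin{definition}
Let $\cL$ be the set of functions $L(x)=a+bx$ with $a,b\ge0$ and $a+b=1$.
\end{definition}

For a line, $F$ depends only on the size $\lambda=|\Lambda|$ and the mean share $q=p(\Lambda)/\lambda$. Indeed, with $s=\lambda q$,
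\begin{equation}\label{eq:G}
F(p,L,\Lambda)=G_\lambda(L,q):=\frac{\lambda L(q)}{L(\lambda q)\cdot C L(1/C)}=\frac{(a+b)(\lambda a+sb)}{(a+sb)(Ca+b)}.
\end{equation}

\begin{proposition}\label{prop:affine}
Let $p\in\Delta^C$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For any $R\in\cR$ and any $\Lambda_0$, there are $L\in\cL$ and $\Lambda\supseteq\Lambda_0$ such that $p(\Lambda)/|\Lambda|\le1/C$ and $F(p,R,\Lambda_0)\le F(p,L,\Lambda)$.
\item If $p$ has positive entries, then for any $L\in\cL$ there is $R\in\cR$ with $F(p,R,\cdot)=F(p,L,\cdot)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
Adding to $\Lambda$ a group whose share is at most the mean $q$ never decreases $F$. When no such group is left, take the chord of $R$ between $q$ and $1$. For (ii), join the line to the origin. The details are in Appendix~\ref{app:affine}.
\end{proof}

For $\lambda\in[C]$ and $q\le1/C$, put $X:=(\lambda-1)(C-1)q$ and $Y:=(1-\lambda q)(1-Cq)$, and define
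\[
\psi_\lambda(q):=
\begin{cases}
\lambda & \text{if } q\le0,\\[2pt]
\dfrac{\lambda(1-q)^2}{(\sqrt X+\sqrt Y)^2} & \text{if } 0<q\le\frac{\lambda-1}{\lambda(C-1)},\\[8pt]
1 & \text{if } \frac{\lambda-1}{\lambda(C-1)}<q\le\frac1C.
\end{cases}
\]
This is the function $\psi_\lambda$ of \cite{source}. To see it, note that $Y-X=(1-q)(1-\lambda Cq)$, so the middle branch equals
\[
\frac{\lambda(\sqrt Y-\sqrt X)^2}{(\lambda Cq-1)^2}
=\frac{\lambda\bigl(1+q(1-2\lambda)+C(\lambda-2+\lambda q)q-2\sqrt{XY}\bigr)}{(\lambda Cq-1)^2}.
\]
The right-hand side is the expression given there. Our form avoids its removable singularity at $q=1/(\lambda C)$.

\begin{lemma}\label{lem:square}
For $\lambda\in[C]$ and $0<q\le1/C$, we have $\max_{L\in\cL}G_\lambda(L,q)=\psi_\lambda(q)$. Moreover, $\psi_\lambda$ is non-increasing.
\end{lemma}

\begin{proof}[Proof sketch]
As a function of $z=L(q)$, the quantity $1/G_\lambda$ is a constant plus a square. See Appendix~\ref{app:square}.
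\end{proof}

\section{Bounding the Price of Fairness}\label{sec:bounds}

\subsection{Semi-Random Price of Fairness}

We can now state the main result.

\begin{theorem}[{\cite[Theorem~4.8]{source}}]\label{thm:main}
Let $\pi\in[1/C,1)$. Then
\begin{equation}\label{eq:main}
\sup_{p\in\Delta^C_\pi}\ \sup_{R\in\cR}\ \max_{\Lambda}F(p,R,\Lambda)
=\max_{\lambda\in[C]}\psi_\lambda\!\left(\frac{1-(C-\lambda)\pi}{\lambda}\right)
\le\max\left(C-\frac1\pi,\,1\right).
\end{equation}
The supremum is unchanged if $p$ is required to have positive entries. For $\pi=1$, \eqref{eq:main} holds with $\le$ in place of the equality.
\end{theorem}

\begin{proof}[Proof sketch]
The $C-\lambda$ groups outside $\Lambda$ have total share at most $(C-\lambda)\pi$. This bounds $q$ from below, and $\psi_\lambda$ is non-increasing. For the last inequality, subtract the denominator of \eqref{eq:G} from its numerator. The full argument is in Appendix~\ref{app:main}.
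\end{proof}

\begin{remark}\label{rem:statement}
Besides writing suprema for maxima, Theorem~\ref{thm:main} makes three corrections to the printed statement. Each is necessary.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The argument of $\psi_\lambda$ is printed with denominator $C$, although the proof in \cite{source} derives it with denominator $\lambda$. For $C=3$ and $\pi=1/3$, the left side of \eqref{eq:main} is $1$, while the printed formula would give at least $\psi_2(2/9)\approx1.005$.
\item The last term is printed as $\min(C-1/\pi,1)$, and as $C-1/\pi$ in the appendix. Both are below $1$ when $\pi<1/(C-1)$, whereas $F(p,R,[C])=1$.
\item The printed range includes $\pi=1$. There a single group contains all agents and $F\equiv1$, while the formula gives $C-1$. So equality fails at this endpoint when $C\ge3$.
\end{enumerate}
\end{remark}

\subsection{Price of Fairness for Fixed Shares}

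Since Proposition~\ref{prop:affine} does not alter $p$, it also solves the problem for each $p$ separately. Let $\bar p_\lambda$ be the mean of the $\lambda$ smallest entries of $p$, and let $W(p):=\max_{\lambda\in[C]}\psi_\lambda(\bar p_\lambda)$.

\begin{corollary}\label{cor:fixed}
Let $p\in\Delta^C$ have positive entries.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\sup_{R\in\cR}\max_\Lambda F(p,R,\Lambda)=W(p)$.
\item $W(p)=1$ if and only if $\max_c p_c\le1/(C-1)$.
\item Let $M_n(p)$ be obtained by randomly coloring matroids whose ranks tend to infinity. For each $\varepsilon>0$, $\PoF(M_n(p))\le W(p)+\varepsilon$ with probability tending to $1$. For some sequence of partition matroids, $\PoF(M_n(p))\to W(p)$ in probability.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:fixed}. The corollary contains the no-loss result of \cite[Corollary~4.9]{source}. It adds that one share above $1/(C-1)$ is enough to cause a loss on some matroid, whatever the other shares are.

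\section{Conclusions and Limitations}

The semi-random price of opportunity fairness is determined by one chord of the expected rank function. Once the small groups have been added to $\Lambda$, the rest is elementary algebra. The argument needs all groups to share the same function $R$, so it does not cover colors that are correlated with the matroid. As in \cite{source}, allocations are fractional and agents are unweighted.

\appendix

\section{Further Related Works}\label{app:related}

\textbf{The original proof:} The theorem and the shape of its extremal instances are due to \cite{source}. So are the ideas of averaging inside $\Lambda$ (Lemma~E.2 there), of using chords (Lemma~E.1), and of adding the groups below the mean to $\Lambda$ (Lemma~E.5). The last of these is done there only after $p$ has been averaged, the largest group has been moved out of $\Lambda$, and $R$ has been made piecewise linear. We do it directly from \eqref{eq:star}. This removes the exchange argument of Lemma~E.4, one case of which is stated without proof, and the redistribution of mass in Lemma~E.6. Up to a change of variable, \eqref{eq:G} is the rational function of Lemma~E.6. Our identities \eqref{eq:square} and \eqref{eq:diff} replace the first-order analysis and the Mathematica check, respectively.

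\medskip\noindent\textbf{Ratio maximization:} It is a standard fact that a ratio of sums does not decrease when an item of above-average ratio is added; see for instance \cite[Proposition~1]{PHWV} for the resulting greedy rule. Our enlargement of $\Lambda$ is an argument of this type.

\medskip\noindent\textbf{Fairness notions and algorithms:} Opportunity fairness was modeled on the Kalai--Smorodinsky solution \cite{KS} and on equality of opportunity \cite{HPS}. The cost of a related constraint in prediction with limited resources is bounded in \cite{BL}. Algorithms for fair optimization over matroids are given in \cite{CKLV,MST}.

\section{Missing proofs}

\subsection{Proof of Proposition~\ref{prop:affine}}\label{app:affine}

\begin{proof}
(i) For a set $\Lambda$, write $\lambda=|\Lambda|$, $s=p(\Lambda)$, $q=s/\lambda$, and
\[
A=\sum_{c\in\Lambda}R(p_c),\qquad B=\sum_{c\notin\Lambda}R(p_c).
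\]
Jensen's inequality gives $A\le\lambda R(q)$.

\textbf{1. Adding the small groups.} Start from $\Lambda=\Lambda_0$, and suppose that $p_d\le q$ for some $d\notin\Lambda$. By \eqref{eq:star},
\[
R(p_d)\ge\frac{p_d}{q}R(q)\ge\frac{p_d}{s}A
\qquad\text{and}\qquad
R(s+p_d)\le\Bigl(1+\frac{p_d}{s}\Bigr)R(s).
\]
So adding $d$ to $\Lambda$ multiplies $A$ by at least $1+p_d/s$, and $R(s)$ by at most the same factor. Hence $F$ does not decrease. Repeat, updating $q$ each time, until $p_c>q$ for all $c\notin\Lambda$. Summing the shares then gives $1\ge Cq$.

\textbf{2. Taking the chord.} Scale $R$ so that $R(1)=1$; the Lipschitz condition plays no role here. Let $L$ be the line through $(q,R(q))$ and $(1,1)$. It belongs to $\cL$ because $q\le R(q)\le1$. By concavity, $R\ge L$ on $[q,1]$, and this interval contains $s$ and every $p_c$ with $c\notin\Lambda$. Therefore
\[
R(s)\ge L(s),\qquad B\ge\sum_{c\notin\Lambda}L(p_c),\qquad A\le\lambda L(q)=\sum_{c\in\Lambda}L(p_c).
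\]
Since $1/F(p,R,\Lambda)=R(s)(1+B/A)$, these three inequalities give $F(p,R,\Lambda)\le F(p,L,\Lambda)$.

\medskip
(ii) Let $m=\min_c p_c>0$ and $R(x)=\min\{x,mL(x)\}$, which belongs to $\cR$. As $L\le1$, we have $R=mL$ on $[m,1]$. This interval contains all the points at which $F$ evaluates $R$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:square}}\label{app:square}

\begin{proof}
As $L$ ranges over $\cL$, the value $z=L(q)$ ranges over $[q,1]$, and $(1-q)L(x)=(1-x)z+x-q$. Put
\[
U=(C-1)(1-\lambda q),\qquad V=(\lambda-1)q(1-Cq).
\]
Then $0\le V\le U$ and $UV=XY$. By \eqref{eq:G},
\begin{align}
\frac{\lambda(1-q)^2}{G_\lambda(L,q)}
&=\frac{\bigl((1-\lambda q)z+(\lambda-1)q\bigr)\bigl((C-1)z+1-Cq\bigr)}{z}
=X+Y+Uz+\frac Vz\notag\\
&=\bigl(\sqrt X+\sqrt Y\bigr)^2+\bigl(\sqrt{Uz}-\sqrt{V/z}\bigr)^2.\label{eq:square}
\end{align}
Whether the last square can vanish depends on the sign of
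\[
V-Uq^2=q(1-q)\bigl(\lambda-1-\lambda(C-1)q\bigr).
\]
If $q\le\frac{\lambda-1}{\lambda(C-1)}$, then $Uq^2\le V\le U$. So the square vanishes at some $z\in[q,1]$, which gives the middle branch of $\psi_\lambda$. Otherwise, $\sqrt{Uz}-\sqrt{V/z}$ is positive and increasing on $[q,1]$. The best choice is then $z=q$, that is $L(x)=x$, for which $G_\lambda=1$.

Finally,
\[
G_\lambda(L,q)=\frac{1}{Ca+b}\Bigl(1+\frac{(\lambda-1)a}{a+\lambda qb}\Bigr)
\]
is non-increasing in $q>0$ and at most $\lambda$. Hence $\psi_\lambda$ is non-increasing on $(-\infty,1/C]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $q_\lambda=(1-(C-\lambda)\pi)/\lambda$, and note that $q_\lambda\le1/C\le\pi$. The case $\pi=1$ is immediate: the three members of \eqref{eq:main} are $1$, $C-1$ and $C-1$. Assume $\pi<1$. For $p\in\Delta^C_\pi$, a set $\Lambda$ of size $\lambda$ and total share $s=\lambda q$ satisfies
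\begin{equation}\label{eq:mass}
1-s\le(C-\lambda)\pi,\qquad\text{that is,}\qquad q\ge q_\lambda.
\end{equation}

\textbf{Upper bound.} By Proposition~\ref{prop:affine}(i), each value of $F$ is at most some $G_\lambda(L,q)$ with $q\le1/C$ and $q$ satisfying \eqref{eq:mass}. By Lemma~\ref{lem:square}, $G_\lambda(L,q)\le\psi_\lambda(q)\le\psi_\lambda(q_\lambda)$.

\textbf{Lower bound.} The term $\lambda=C$ equals $1=F(p,R,[C])$, so let $\lambda<C$. By Lemma~\ref{lem:square} and Proposition~\ref{prop:affine}(ii), the value $\psi_\lambda(q)$ is attained whenever $0<q\le1/C$ and some positive $p\in\Delta^C_\pi$ has $\lambda$ entries equal to $q$.
\begin{itemize}[leftmargin=*]
\item If $q_\lambda>0$, take $q=q_\lambda$ and let the other entries equal $\pi$.
\item If $q_\lambda\le0$, then $C-\lambda\ge1/\pi>1$. Take $q>0$ small, one entry equal to $\pi$, and the remaining entries equal to $(1-\pi-\lambda q)/(C-\lambda-1)\in(0,\pi]$. As $q\downarrow0$, the formula for $\psi_\lambda$ gives $\psi_\lambda(q)\to\lambda=\psi_\lambda(q_\lambda)$.
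\end{itemize}
This proves the equality in \eqref{eq:main}.

\textbf{Relaxed bound.} By this equality and Proposition~\ref{prop:affine}(i), it suffices to bound $F(p,L,\Lambda)$ for $p\in\Delta^C_\pi$ and $L\in\cL$. By \eqref{eq:G}, it equals $N/D$ with
\[
N=\lambda a^2+(\lambda+s)ab+sb^2,\qquad D=Ca^2+(1+Cs)ab+sb^2.
\]
Subtracting,
\begin{equation}\label{eq:diff}
N-D=\bigl((C-1)(1-s)-(C-\lambda)\bigr)ab-(C-\lambda)a^2.
\end{equation}
By \eqref{eq:mass}, this is at most $(C-1-1/\pi)(1-s)ab$. Since $0\le(1-s)ab\le D$, we get $N/D\le1+\max(C-1-1/\pi,0)=\max(C-1/\pi,1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fixed}}\label{app:fixed}

Part (iii) relies on three classical facts, none of which was used above. Let $f$ be a non-decreasing submodular set function with $f(\emptyset)=0$, and let $Z_x$ be its value on a random set that contains each element independently with probability $x$.
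\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Each vertex of $\{y\ge0:\sum_{c\in\Lambda}y_c\le f(\Lambda)\text{ for all }\Lambda\}$ is given by a sequence of distinct elements $c_1,\dots,c_k$, with $y_{c_j}=f(\{c_1,\dots,c_j\})-f(\{c_1,\dots,c_{j-1}\})$ and all other coordinates zero \cite{Edmonds}.
\item The map $x\mapsto\mathbb E Z_x$ is concave and non-decreasing \cite{CCPV}.
\item If the marginal values of $f$ are at most $1$, then $\mathbb P(|Z_x-\mu|\ge\delta\mu)\le2e^{-\delta^2\mu/3}$ for $\mu=\mathbb EZ_x$ and $\delta\in(0,1)$; see \cite{BLM} and \cite[Corollary~3.2]{Vondrak}.
\end{enumerate}

\begin{proof}
(i) Any $\lambda$ groups have mean share at least $\bar p_\lambda$, with equality for the $\lambda$ smallest, and $0<\bar p_\lambda\le1/C$. Apply Proposition~\ref{prop:affine} and Lemma~\ref{lem:square}.

\medskip
(ii) Let $\pi=\max_cp_c$. If $\pi\le1/(C-1)$, then $W(p)=1$ by (i) and Theorem~\ref{thm:main}. Otherwise, let $\Lambda$ consist of all groups but a largest one. Then \eqref{eq:diff} reads $N-D=((C-1)\pi-1)ab-a^2$, which is positive for small $a>0$. Hence $W(p)>1$ by Proposition~\ref{prop:affine}(ii).

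\medskip
(iii) We follow the route of \cite[Section~3 and Proposition~4.7]{source}. The set $M$ is contained in the polytope of (F1) for $f=\rk$. It also contains each vertex: take a basis of $E_{c_1}$, extend it to a basis of $E_{c_1}\cup E_{c_2}$, and so on. So $t\cdot(\rk(c))_{c}$, for $t\ge0$, lies in $M$ exactly when $t\sum_{c\in\Lambda}\rk(c)\le\rk(\Lambda)$ for all $\Lambda$. When all $\rk(c)$ are positive, this gives
\begin{equation}\label{eq:pof}
\PoF(M)=\frac{\rk([C])}{\sum_{c\in[C]}\rk(c)}\cdot\max_{\Lambda\ne\emptyset}\frac{\sum_{c\in\Lambda}\rk(c)}{\rk(\Lambda)}.
\end{equation}

For the $n$-th matroid, with ground set $E$, take $f$ to be its rank function and let $R_n(x)=\mathbb EZ_x/|E|$. By (F2) and $0\le R_n(x)\le x$, we have $R_n\in\cR$. For $\Lambda\neq\emptyset$, the variable $\rk(\Lambda)$ has the law of $Z_{p(\Lambda)}$. By \eqref{eq:star}, its mean $|E|R_n(p(\Lambda))$ is at least $p(\Lambda)\rk(E)$, which tends to infinity. By (F3), each of the finitely many ranks in \eqref{eq:pof}, divided by its mean, tends to $1$ in probability. Hence
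\[
\frac{\PoF(M_n(p))}{\max_\Lambda F(p,R_n,\Lambda)}\longrightarrow1\quad\text{in probability},
\]
and the first claim follows from (i).

For the second, let $L(x)=a+bx$ attain $W(p)$, and let $m=\min_cp_c$. Among $n$ agents, leave $\lfloor mbn\rfloor$ unconstrained, and allow at most $\lfloor man\rfloor$ of the others to be selected. This is a partition matroid. By the law of large numbers, $\rk(\Lambda)/n$ converges in probability to the value at $x=p(\Lambda)$ of
\[
mbx+\min\{(1-mb)x,\,ma\}=\min\{x,mL(x)\}.
\]
This is the function used for Proposition~\ref{prop:affine}(ii), so \eqref{eq:pof} converges in probability to $W(p)$.
\end{proof}

\end{document}
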